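\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\operatorname{ReLU}}

\title{Thresholds and means: \\ A short proof of contextual expressivity for sliced ReLU attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Vialard and Boufad\`ene that $2p(n+1)-1$ layers of sliced ReLU attention can send $p$ sequences of $n$ tokens to prescribed targets. With its keys set to zero, a layer adds an affine function of the mean of the sequence to every token above a threshold. This one operation makes the means of the sequences distinct, pulls the sequences apart, and then delivers the tokens to their targets, highest first. The argument also improves the statement: it needs only $p(n+1)$ layers, uses one head per layer instead of three, and holds in dimension one as well.
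\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a Transformer \citep{vaswani2017}, attention is what allows the same token to be treated differently in different contexts. A basic test of this ability is to ask a single network to map finitely many source sequences, which may share tokens, to given targets. \citet[Theorem~3.2]{vialard2025} introduced sliced ReLU attention, which is computable in quasi-linear time, and showed that it passes this test without any MLP block.

Their proof, the only one we know of, first disentangles the sequences along a generic direction and then matches the tokens. Disentanglement rests on a splitting lemma, proved by ordering the sequences lexicographically and solving a system of three inequalities. A recursive procedure applies this lemma while setting groups of sequences aside, and comes with its own invariant and termination count. Matching uses bump functions made of three heads, in two passes, one across the chosen direction and one along it. All these steps are carried out for the unnormalized kernel.

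For softmax attention, the plan of disentangling and then matching goes back to \citet{yun2020}. Two later works are closest to our argument. \citet[Section~3]{geshkovski2024} reduce to measures with non-collinear means, which they then separate by uniform attention. \citet{kajitsuka2025} use a token-wise network to give the sequences distinct sums, in the spirit of Deep Sets \citep{zaheer2017}, and follow it with one averaging layer. They also observe that $p$ well-chosen tokens suffice to tell $p$ sequences apart. Acting on a half-space while its complement stays fixed is a standard device in the control of ReLU networks \citep{ruizbalet2023}, which \citet{alcalde2026} apply to the exact interpolation of sequences. All these constructions rely on feed-forward layers. \citet{marcotte2026} obtain interpolation by softmax attention alone, through Lie-rank arguments that give no bound on the depth.

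\medskip
\noindent\textbf{Main contributions:}
We keep the generic direction of \citet{vialard2025}, and we borrow separation by the mean and the use of half-spaces from the works above. Our observation is that one normalized ReLU head with zero keys supplies both tools, and that taking the highest available point removes the remaining work. To separate two means, we put a threshold just below the highest point at which the two sequences differ. To match the tokens, we lift them all above the targets and bring them down highest first, so that the token to be moved is always alone in a half-space. The splitting lemma, the recursive procedure, the bump functions and the second matching pass are then unnecessary. The complete proof consists of formula~\eqref{eq:threshold} and the three short steps of Appendix~\ref{app:proof}, and it uses no outside result.

\medskip
\noindent\textbf{Perspectives:}
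Like the original construction, ours may use large weights, and we do not know what depth is needed when their norm is constrained. The mean-field universality result of \citet[Proposition~3.4]{vialard2025} concerns networks with MLP blocks and is not considered here.

\section{Model}
\label{sec:model}

We recall the attention layer and single out the special case used in the proof.

\subsection{Sliced ReLU Attention}

Let $Q,K,V:\R^d\to\R^d$ be affine maps and let $\Pi:\R^d\to\R$ be linear. A single-head \emph{ReLU attention layer} updates each token $x$ of a sequence $\mathbf x=(x_1,\ldots,x_n)$ by
\begin{equation}\label{eq:layer}
x\longmapsto x+\sum_{j=1}^n\frac{\ReLU(\Pi Qx-\Pi Kx_j)}{\sum_{l=1}^n|\Pi Qx-\Pi Kx_l|}\,Vx_j\,.
\end{equation}
This is the head of \citet[Eq.~(2)]{vialard2025} with its residual connection. As in their proof, the affine maps may be constant. No denominator will vanish on the sequences we consider.

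That paper also uses two variants, one without the denominator and one with centered values. We cover them in Remark~\ref{rem:unnormalized} and Appendix~\ref{app:centered}, neither of which is needed for \eqref{eq:layer}.

\subsection{Threshold Layers}

Fix a unit vector $\eta$ and call $h(x)\coloneqq\langle\eta,x\rangle$ the \emph{height} of $x$. For $t\in\R$, take $\Pi=h$, $Qx=x-t\eta$ and $K=0$. Every weight in \eqref{eq:layer} then equals $\ReLU(h(x)-t)/(n|h(x)-t|)$, which is $1/n$ or $0$. Since $V$ is affine, the layer becomes
\begin{equation}\label{eq:threshold}
x\longmapsto
\begin{cases}
x+V\bar x & \text{if } h(x)>t\,,\\
x & \text{if } h(x)<t\,,
\end{cases}
\qquad\text{where }\ \bar x\coloneqq\frac1n\sum_{j=1}^n x_j\,.
\end{equation}
We call it a \emph{threshold layer}. Given finitely many sequences, we say that $t$ is \emph{just below} a token $z$ if $t<h(z)$ and no token of any sequence has its height in $[t,h(z))$.

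\section{Expressivity of ReLU attention}
\label{sec:expressivity}

Consider sources $\mathbf x_i=(x_{i,1},\ldots,x_{i,n})$ and targets $\mathbf y_i=(y_{i,1},\ldots,y_{i,n})$, for $i=1,\ldots,p$, with tokens in $\R^d$. Attention layers commute with permutations of the positions, so no network can match sources to targets unless the following condition holds.

\begin{definition}[Compatible data]\label{def:compatible}
The sources and targets are \emph{compatible} if every permutation of the positions that turns $\mathbf x_i$ into $\mathbf x_j$ also turns $\mathbf y_i$ into $\mathbf y_j$.
\end{definition}

This necessary condition is implicit in \citet{vialard2025}. Their proof takes the sources to be distinct as sets, in which case all targets are compatible.

\begin{theorem}[Contextual expressivity with one head]\label{th:main}
Let $d\geq1$, and consider $p$ source sequences, each made of $n$ distinct tokens of $\R^d$, with compatible targets. Some composition of at most $p(n+1)$ single-head ReLU attention layers maps $\mathbf x_i$ to $\mathbf y_i$ for every $i$.
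\end{theorem}

Since $p(n+1)\leq 2p(n+1)-1$, this contains Theorem~3.2 of \citet{vialard2025}, which is stated for $d\geq2$. The matching is exact and respects both the sequence and the position of each token. Sources may share tokens, and targets may repeat them. The first half of the proof is the following lemma, which for $d=1$ also lowers the depth in their disentanglement lemma from $2p-1$ to $p$.

\begin{lemma}[Disentanglement by the mean]\label{lemma:disentangle}
Let $\mathbf x_1,\ldots,\mathbf x_p$ be distinct $n$-element subsets of $\R^d$ such that $h$ is injective on their union, and let $M\in\R$. With at most $p$ threshold layers, one can give the $pn$ tokens distinct heights greater than $M$, with different sequences occupying disjoint intervals of heights.
\end{lemma}

\begin{proof}[Sketch of proof of Theorem~\ref{th:main}]
First, at most $p-1$ small pushes make the mean heights of the sequences distinct. Second, one layer magnifies the gaps between these means and lifts all tokens above the targets, which gives the lemma. Finally, $pn$ layers bring the tokens down to their targets, highest first. Appendix~\ref{app:proof} gives the full proof.
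\end{proof}

\section*{Impact Statement}
This note simplifies the proof of a theoretical result, and we foresee no direct societal consequences.

\begin{thebibliography}{9}

\bibitem[Alcalde et~al.(2026)]{alcalde2026}
A.~Alcalde, G.~Fantuzzi, and E.~Zuazua.
Exact sequence interpolation with transformers.
\emph{Math. Found. Mach. Learn.}, 2:2, 2026. arXiv:2502.02270.

\bibitem[Geshkovski et~al.(2024)]{geshkovski2024}
B.~Geshkovski, P.~Rigollet, and D.~Ruiz-Balet.
Measure-to-measure interpolation using Transformers.
arXiv:2411.04551, 2024.

\bibitem[Kajitsuka and Sato(2025)]{kajitsuka2025}
T.~Kajitsuka and I.~Sato.
On the optimal memorization capacity of Transformers.
In \emph{ICLR}, 2025. arXiv:2409.17677.

\bibitem[Marcotte and Bruna(2026)]{marcotte2026}
S.~Marcotte and J.~Bruna.
Universal interpolation for deep residual self-attention networks.
arXiv:2610.01981, 2026.

\bibitem[Ruiz-Balet and Zuazua(2023)]{ruizbalet2023}
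D.~Ruiz-Balet and E.~Zuazua.
Neural ODE control for classification, approximation, and transport.
\emph{SIAM Review}, 65(3):735--773, 2023.

\bibitem[Vaswani et~al.(2017)]{vaswani2017}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin.
Attention is all you need.
In \emph{NeurIPS}, 2017.

\bibitem[Vialard and Boufad\`ene(2025)]{vialard2025}
F.-X. Vialard and S.~Boufad\`ene.
Sliced ReLU attention: Quasi-linear contextual expressivity via sorting.
arXiv:2512.11411, 2025.

\bibitem[Yun et~al.(2020)]{yun2020}
C.~Yun, S.~Bhojanapalli, A.~S. Rawat, S.~J. Reddi, and S.~Kumar.
Are Transformers universal approximators of sequence-to-sequence functions?
In \emph{ICLR}, 2020.

\bibitem[Zaheer et~al.(2017)]{zaheer2017}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola.
Deep Sets.
In \emph{NeurIPS}, 2017.

\end{thebibliography}

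\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:proof}

Sequences and tokens keep their names as they move, and $\mu_i$ denotes the current mean height of $\mathbf x_i$.

\begin{proof}[Proof of Lemma~\ref{lemma:disentangle}]
\emph{Step 1: separate the means.}
Suppose that $\mu_i=\mu_j$ for some $i\neq j$. Let $z$ be the highest point that belongs to exactly one of $\mathbf x_i$ and $\mathbf x_j$. Apply \eqref{eq:threshold} with $t$ just below $z$ and $V\equiv\varepsilon\eta$, where $\varepsilon>0$. The two sequences have the same tokens above $z$, and only one contains $z$, so their mean heights now differ by $\varepsilon/n$. For small $\varepsilon$, means that were different remain different. The number of distinct means has therefore increased.

This layer moves the tokens of all sequences by the same map, which preserves the strict order of heights. The hypotheses of the lemma thus still hold, and we may repeat. After at most $p-1$ layers, $\mu_1,\ldots,\mu_p$ are distinct.

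\smallskip
\emph{Step 2: separate the sequences.}
Apply \eqref{eq:threshold} with $t$ below all heights and $Vx=(\lambda h(x)+c)\eta$. This translates $\mathbf x_i$ by $(\lambda\mu_i+c)\eta$, so heights within each sequence stay distinct. As the $\mu_i$ are distinct, a large $\lambda$ puts the sequences in disjoint intervals of heights. A large $c$ then puts them all above $M$.
\end{proof}

\begin{proof}[Proof of the theorem]
By compatibility and permutation equivariance, we may discard any source that is a rearrangement of an earlier one. The sources are then distinct as sets. Choose $\eta$ orthogonal to none of the finitely many nonzero differences of source tokens, and apply Lemma~\ref{lemma:disentangle} with $M=\max_{i,k}h(y_{i,k})$.

\smallskip
\emph{Step 3: deliver the tokens.}
Go through the $pn$ tokens in order of decreasing height. When the turn of $x_{i,k}$ comes, the earlier tokens are at their targets, of height at most $M$, and the later ones have not moved. Hence $x_{i,k}$ is strictly higher than every other token. The layer \eqref{eq:threshold} with $t$ just below $x_{i,k}$ and $V\equiv y_{i,k}-x_{i,k}$ sends it to $y_{i,k}$ and moves nothing else.

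\smallskip
The three steps use at most $(p-1)+1+pn=p(n+1)$ layers.
\end{proof}

\begin{remark}[No mixing]
After Step~2, each token waits in the interval of its own sequence until it moves directly to its target. Two tokens can then meet only if they have the same target.
\end{remark}

\begin{remark}[Unnormalized attention]\label{rem:unnormalized}
The same proof works if the denominator is dropped from \eqref{eq:layer}, which multiplies the displacement in \eqref{eq:threshold} by $n(h(x)-t)$. In Step~1, heights change by the strictly increasing map $u\mapsto u+n\varepsilon\ReLU(u-t)$, and the two means end up $\varepsilon(h(z)-t)>0$ apart. In Step~2, the constant query $Q\equiv\eta/n$ gives the same translations as before. In Step~3, one divides $V$ by $n(h(x_{i,k})-t)$.
\end{remark}

\section{Centered values}
\label{app:centered}

For training, \citet[Eq.~(3)]{vialard2025} replace $Vx_j$ in \eqref{eq:layer} by $Vx_j-V\bar x$. This cancels the constant values used both in their proof and in Appendix~\ref{app:proof}. For $n=1$ a centered layer moves nothing, so interpolation fails. For $n\geq2$ the same three steps succeed with other parameters, again within the bound $2p(n+1)-1$.

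\begin{proposition}
For $n\geq2$, Theorem~\ref{th:main} holds for single-head layers with centered values, with at most $pn+2$ layers.
\end{proposition}

\begin{proof}
Discard rearranged sources and choose $\eta$ and $M$ as before. Take $\Pi=h$, $K=\operatorname{Id}$, $Qx=q(h(x))\eta$ and $Vx=-h(x)v$, where $q:\R\to\R$ is affine and $v\in\R^d$. Consider a sequence with heights $u_1,\ldots,u_n$, mean height $\mu$ and variance $\sigma^2=\frac1n\sum_j(u_j-\mu)^2$. A token with query $s=q(h(x))$ is fixed if $s<\min_j u_j$. If $s>\max_j u_j$, it is displaced by
\begin{equation}\label{eq:centered}
-\frac{\sum_j(s-u_j)(u_j-\mu)}{n(s-\mu)}\,v=\frac{\sigma^2}{s-\mu}\,v\,.
\end{equation}

\emph{Step 1.}
Write $u_{i,k}=h(x_{i,k})$. Each variance $\sigma_i^2$ is positive, since $n\geq2$. Take $q(u)=u+c$ with $c$ large, and $v=-\eta$. By \eqref{eq:centered}, the heights in $\mathbf x_i$ change by $u\mapsto u-\sigma_i^2/(u+c-\mu_i)$. This map is strictly increasing for $u>\mu_i-c$, so they stay distinct. Their new mean is
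\[
R_i(c)=\mu_i-\frac{\sigma_i^2}{n}\sum_{k=1}^n\frac1{c+u_{i,k}-\mu_i}\,.
\]
The rational function $R_i$ has limit $\mu_i$ at infinity and poles at the points $\mu_i-u_{i,k}$, so it determines the set of heights of $\mathbf x_i$. These sets are distinct, so $R_1,\ldots,R_p$ are distinct rational functions, and they take distinct values for all large $c$.

\smallskip
\emph{Step 2.}
Let $\mu_i$ and $\sigma_i^2>0$ now denote the new means and variances. With $q\equiv c'$ large and $v=\lambda\eta$, the sequence $\mathbf x_i$ is translated by $\lambda\sigma_i^2(c'-\mu_i)^{-1}\eta$. The functions $\sigma_i^2(c'-\mu_i)^{-1}$ of $c'$ have different poles, so their values are distinct and positive for large $c'$. A large $\lambda$ then puts the sequences in disjoint intervals of heights above $M$.

\smallskip
\emph{Step 3.}
Deliver the tokens highest first. For $x_{i,k}$, take $q(u)=a(u-t)$ with $t$ just below $x_{i,k}$. For large $a$, the query of $x_{i,k}$ is above all heights and every other query is below all heights, so only $x_{i,k}$ moves. Its sequence has positive variance, because its other tokens are strictly lower. By \eqref{eq:centered}, a suitable $v$ sends $x_{i,k}$ to $y_{i,k}$. The total depth is at most $1+1+pn$.
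\end{proof}

\end{document}
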